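# Joint Segmentation and Calling with a Shared Bias: Hardness and an Almost-Linear Approximation Scheme for Separated Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population-based copy-number analysis fits each profile by a step function with values in a common set of levels, plus a bias shared by all profiles. Existing algorithms alternate between the two parts, with no guarantee on the final fit. We ask whether the global least-squares fit can be computed when the bias has one free parameter per position. For two levels and a penalty per segment, one minimum cut finds it. For every fixed set of three or more levels the problem is NP-hard. Our main result is a randomized approximation scheme. Given $I$ profiles of length $n$, it finds for every $K$ a joint segmentation with at most $K$ segments whose cost is within a factor $1+\varepsilon$ of the optimum, in total time $2^{(\kappa/\varepsilon)^{O(1)}}(nI)^{1+o(1)}$. Here $\kappa$ bounds the ratio of the range of the levels to their smallest gap, and numbers have $O(\log(nI))$ bits. The levels can be estimated within the same time, the comparison then being with all levels of ratio at most $\kappa$.

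**Keywords:** DNA copy number · Joint segmentation · Dynamic Programming · Minimum cut · Approximation scheme

## 1 Introduction

Copy-number profiles measured on the same platform share technical artifacts, such as probe and wave effects. Picard et al. [12] therefore segment, call and normalize a population of profiles together. Every profile has its own breakpoints, while the copy-number levels and a bias $b(t)$ are common. Similar models, without calling, are used for climate and GPS series [1,4]. Rigaill, Miele and Picard [13] made this approach feasible on large datasets. Their algorithm segments the profiles in parallel by a linear Dynamic Programming (DP) recursion, distributes the $K$ segments among them, updates the common parameters, and repeats.

The usual argument for DP is that it finds a global optimum. Here this is true only while the bias is held fixed, and the alternation can stop far from the best fit. Take three constant profiles with values $6,6,9$, and the given levels $0$ and $3$. Starting from $b=0$, all three are called $3$, the bias becomes $4$, and nothing changes afterwards. The residual sum of squares is $6n$, whereas the calls $0,0,3$ with bias $6$ fit exactly.

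We ask whether a global guarantee can be recovered, and at what cost. Eliminating the bias couples all profiles, so that the direct DP has exponentially many states. The approximation schemes for one profile [7,15] require a cost that is additive over segments, a property which the shared bias destroys [1]. Recent knapsack algorithms [11] speed up the distribution of segments, again for a fixed bias. We know of no earlier hardness result or approximation guarantee for the joint criterion.

Section 2 treats the exact problem. With a penalty per segment it is polynomial for two states, as a short consequence of classical graph-cut constructions [5,10]. It is NP-hard for three states or more. Three-label Potts models are known to be hard on general graphs [2], but here the model prescribes both the graph and its weights, so a different reduction is needed. Sections 3 and 4 contain the main result: for separated levels, any fixed relative accuracy can be reached in time almost linear in the size of the data, without a single additional segment. The running time does not depend on $K$, and no assumption is made on the noise.

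## 2 Exact Joint Segmentation with a Shared Bias

The data form a matrix $Y$ with $I\ge2$ rows $Y_i(t)$, $t\in[\![1,n]\!]$, and we put $N=nI$. The levels are $\mu_1<\dots<\mu_P$, with $P\geq 2$. We denote by $\Delta=\mu_P-\mu_1$ their range and by $\delta$ their smallest gap, and we call $\Delta/\delta$ their *ratio*. For instance, the levels $\log_2(1/2)$, $0$, $\log_2(3/2)$ of the states `deleted`, `normal`, `amplified` have ratio less than 3. We assume that, after rescaling, data, levels and penalties are integers of absolute value at most $U=N^{O(1)}$.

A *calling* is an $I\times n$ matrix $M$ whose entries are levels. The model is
$$Y_i(t)\sim\mathcal N\big(M_i(t)+b(t),\sigma^2\big),$$
with $b\in\mathbb R^n$ unconstrained, which is the fixed-effect version of [12]. A row $u$ has a *breakpoint* at $\tau$ if $u(\tau)\ne u(\tau+1)$, and its *segments* are its maximal constant intervals. We write $J(M)$ for the total number of breakpoints, so that $M$ has $I+J(M)$ segments.

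A bar denotes the average of the rows of a matrix, and norms are Euclidean. Subtracting a vector from a matrix means subtracting it from every row. The cost of a calling is $C(M)=\min_b\|Y-M-b\|^2$. The minimum is attained at $b=\bar Y-\bar M$, and
$$C(M)=\frac1I\sum_t\sum_{i<j}\big(Y_i(t)-Y_j(t)-M_i(t)+M_j(t)\big)^2. \tag{1}$$
In particular, costs are multiples of $1/I$ and are at most $N^{O(1)}$. The triangle inequality gives
$$\big|\sqrt{C(M)}-\sqrt{C(M')}\big|\le\|M-M'\|. \tag{2}$$

The *constrained problem* is to minimize $C$ over callings with at most $K$ segments. It corresponds to the classification cost of [13] with equal state proportions. The *penalized problem* is to minimize $C+\lambda J$ for a given $\lambda\ge0$.

### 2.1 A Minimum Cut Algorithm for Two States

We use the following standard reduction (see [5]). We combine it with the theorem of [3] that a maximum flow on $m$ arcs with integer capacities at most $Z\ge2$ can be computed deterministically in time $m^{1+o(1)}\log Z$.

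**Lemma 2.1.** *A function $\sum_u c_ux_u-\sum_{u,v}w_{uv}x_ux_v$ of binary variables, with all $w_{uv}\ge0$, can be minimized under constraints of the form $x_u\le x_v$ by one minimum cut. The graph has $O(1)$ arcs per variable, product and constraint.*

*Proof.* Let $x_u=1$ mean that $u$ is on the source side, and write $-x_ux_v=x_u(1-x_v)-x_u$. A term $w\,x_u(1-x_v)$ is an arc $u\to v$ of capacity $w$. A constraint $x_u\le x_v$ is such an arc with prohibitive capacity. Up to a constant, a linear term is an arc to the sink or from the source, according to its sign. ∎

Let $V(M)$ count a breakpoint from $\mu_p$ to $\mu_q$ with weight $|p-q|$. For two states, $V=J$.

**Theorem 2.2.** *For any given levels and any $\lambda\geq 0$, the global minimum of $C+\lambda V$ is obtained by one minimum cut on $O(P^2I^2n)$ arcs. In particular, the penalized problem is polynomial for $P=2$.*

*Proof.* As in [10], let $x_{itp}$ indicate that $M_i(t)>\mu_p$, with the constraints $x_{it,p+1}\le x_{itp}$. Every function of the single entry $M_i(t)$ is affine in these variables, and
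$$M_i(t)=\mu_1+\sum_{p<P}(\mu_{p+1}-\mu_p)x_{itp}.$$
The only other terms in (1) are the products $-2M_i(t)M_j(t)$, whose quadratic coefficients are negative. Finally, $V=\sum_{i,t,p}|x_{itp}-x_{i,t+1,p}|$ and $|x-x'|=x+x'-2xx'$. Lemma 2.1 applies. ∎

### 2.2 Hardness for Three States or More

With three states, $J$ and $V$ differ only on direct transitions between `deleted` and `amplified`. This is enough to change the complexity.

**Theorem 2.3.** *Fix any $P\ge3$ rational levels. The penalized problem is NP-hard, and so is the constrained problem (under Turing reductions). Unless $\mathsf P=\mathsf{NP}$, neither has a deterministic $(1+\varepsilon)$-approximation in time polynomial in $N$ and $1/\varepsilon$.*

*Proof.* Rescale and translate so that the levels are integers and three consecutive ones are $a<0<c$. Put $h=c-a$ and $\lambda=1/2$. For a data row $y$ and a row of levels $u$, let $F_y(u)=\|y-u\|^2+J(u)/2$.

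*Rows with two best fits.* Write $\nabla u(t)=u(t+1)-u(t)$. For $v\in\{a,c\}^n$, define $\xi_v$ by $\langle\xi_v,u\rangle=\langle\nabla v,\nabla u\rangle/(4h^2)$ for all $u\in\mathbb R^n$. The entries of $\xi_v$ are at most $1/4$ in absolute value, so $y=v/2+\xi_v$ takes its values in $[a,c]$. Clipping $u$ to this interval shows that every minimizer of $F_y$ lies in $\{a,0,c\}^n$. On that set,
$$F_y(u)-F_y(0)=\sum_tu(t)\big(u(t)-v(t)\big)+\frac12\sum_{t:\nabla u(t)\ne0}\Big(1-\frac{\nabla v(t)\nabla u(t)}{h^2}\Big),$$
and all terms are nonnegative. The first sum vanishes only if $u(t)\in\{0,v(t)\}$ for all $t$. The second vanishes only if no breakpoint involves the level $0$. Hence the minimizers are exactly $u=0$ and $u=v$.

*Encoding a graph.* Take an instance of Max-Cut on $m$ vertices. We construct $v_1,\dots,v_m\in\{a,c\}^n$ such that, for $j\neq k$, the product $\langle v_j,v_k\rangle$ equals a constant $-\omega<0$ if $\{j,k\}$ is an edge, and $0$ otherwise.

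Let $d=\lceil\log_2m\rceil+1$, and choose distinct $e_1,\dots,e_m\in\{0,1\}^d$ with first coordinate 1. For uniform $z\in\mathbb Z_h^d$, the residues $\langle e_i,z\rangle$ are uniform and pairwise independent. Let $\phi$ equal $a$ on the first $c$ residues of $[\![0,h-1]\!]$ and $c$ on the others, so that it has mean zero. For each edge $\{j,k\}$ with $j<k$, create one position per $z$, and set there
$$v_i=\phi(\langle e_i,z\rangle)\quad(i\ne k),\qquad v_k=\phi(h-1-\langle e_j,z\rangle).$$
On this block all pairs of rows are orthogonal except $\{j,k\}$. That pair has product $h^{d-1}\sum_x\phi(x)\phi(h-1-x)$, which is negative by Chebyshev's sum inequality. As $h$ is fixed, $n$ is polynomial in $m$.

*The instance.* The matrix $Y$ consists of:

- the $m$ rows $v_i/2+\xi_{v_i}$;
- the $m$ rows $-\xi_{v_i}$;
- $Q$ constant rows $\mu_1$ and $Q$ constant rows $\mu_P$, where $Q=33mn^2\Delta^4h^4$.

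For each row after the first $m$, the minimizer of $F_y$ is unique: it is the constant $0$, $\mu_1$ or $\mu_P$. For every row, the values of $F_y$ differ by multiples of $1/(2h^2)$.

Let $(M,b)$ minimize $\|Y-M-b\|^2+J(M)/2$. Calling the first $2m$ rows $0$ and the others exactly, with zero bias, bounds this minimum by $2mn\Delta^2$. At each position, one of the two groups of $Q$ rows has residuals of size at least $|b(t)|$. Thus $Q\|b\|^2\le2mn\Delta^2$. The row $M_i$ minimizes $F_{Y_i}(u)+2\langle b,u\rangle$, and the last term varies by at most $2\|b\|\Delta\sqrt n<1/(2h^2)$. Therefore every $M_i$ minimizes $F_{Y_i}$.

The callings with this property are given by $M_i=(1-s_i)v_i/2$ for $i\le m$, with arbitrary signs $s_i=\pm1$. Since $C(M)=\|Y-M\|^2-\|\sum_i(Y_i-M_i)\|^2/I$, their penalized cost is
$$\text{const}-\frac1{4I}\Big\|\sum_{i\le m}s_iv_i\Big\|^2=\text{const}'+\frac{\omega}{2I}\sum_{\{j,k\}\text{ edge}}s_js_k.$$
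An optimal calling therefore gives a maximum cut.

Solving the constrained problem for all $K\le N$ solves the penalized one. All numbers above are polynomially bounded integers after rescaling, so an inverse-polynomial $\varepsilon$ would give the exact optimum. ∎

## 3 Approximate Joint Segmentation without Additional Segments

**Theorem 3.1.** *Let the levels be given, with ratio at most $\kappa$, and let $0<\varepsilon\le1$. A randomized algorithm computes a list of callings in time $2^{(\kappa/\varepsilon)^{O(1)}}N^{1+o(1)}$. With probability at least $1-1/N$, for every calling $M^*$ the list contains a calling $M$ with*
$$J(M)\le J(M^*)\qquad\text{and}\qquad C(M)\le(1+\varepsilon)\,C(M^*).$$

One list thus serves all values of $K$ and all penalties. The proof is completed in Sect. 4.1, and it has to overcome two difficulties. First, cutting the profiles into independent windows may create $I$ breakpoints per cut. We control this by guessing the calls at each cut. Second, rounding the bias to a grid may cost much more than the optimum when the noise is low. We therefore use a coarse bias only to choose the sequences of levels and rough breakpoints, and then place the breakpoints by a minimum cut.

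We take $\kappa$ to be an integer, note that $P\le\kappa+1$, and set
$$\eta=1/\lceil40/\varepsilon\rceil,\qquad\theta=\kappa/\eta,\qquad r=256\,\theta^2.$$

### 3.1 Cutting the Profiles into Windows

Fix a power of two $\ell\le n$ and put $L=r\ell$. A row or a calling is *regular* if all its segments have length at least $\ell$.

Following the shifting technique of [8], draw a uniform residue modulo $L$. The *cuts* are the positions in $[\![L,n-L]\!]$ with this residue. The *windows* are the intervals $[\![t_1+1,t_2]\!]$, where $t_1<t_2$ are consecutive among $0$, the cuts and $n$. Their lengths are at least $\ell$ and less than $3L$.

At a cut $t$ we define $2\kappa+1$ candidate columns, called *gates*. For each $f\in\{\mu_1+j\delta/2:0\le j\le2\kappa\}$, a gate is obtained by rounding every $Y_i(t)-\bar Y(t)+f$ to a nearest level.

**Lemma 3.2.** *For every calling $M^*$ there is a choice of $\ell$ such that the following holds with probability at least $1/2$. Some regular calling $M''$, whose column at every cut is a gate, satisfies $J(M'')\le J(M^*)$ and $C(M'')\le(1+2\eta)^2C(M^*)$.*

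*Proof.* Put $C^*=C(M^*)$ and $A=\eta^2C^*/\Delta^2$. By (2), changing at most $A$ entries of a calling changes $\sqrt C$ by at most $\eta\sqrt{C^*}$.

*Saving breakpoints.* Starting from $M^*$, repeatedly take a shortest segment among the non-constant rows and give it the level of an adjacent segment. Stop when no breakpoint remains, or when the next step would bring the total length of the segments taken above $A$. Let $D$ be the number of steps and $M'$ the result. Then
$$J(M')\le J(M^*)-D,\qquad C(M')\le(1+\eta)^2C^*\le2C^*.$$

If no breakpoint remains, take $\ell>n/2$. There is then no cut, and $M''=M'$ suffices. Otherwise let $\ell_0$ be the length of the next segment to be taken. The lengths taken never decrease, so $(D+1)\ell_0>A$. Let $\ell$ be the largest power of two not exceeding $\ell_0$. Then $M'$ is regular and
$$D+1>A/(2\ell). \tag{3}$$

*Choosing gates.* Let $E=Y-M'-(\bar Y-\bar M')$, so that $\|E\|^2=C(M')$. At a cut $t$, choose $f$ within $\delta/4$ of $\bar M'(t)$. Since
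$$Y_i(t)-\bar Y(t)+f=M_i'(t)+E_i(t)+\big(f-\bar M'(t)\big),$$
this gate agrees with $M'_i(t)$ whenever $|E_i(t)|<\delta/4$. At most $32C^*/\delta^2$ entries of $E$ violate that inequality, and each position is a cut with probability at most $1/L$. By Markov's inequality, with probability at least $1/2$ the total number $m$ of disagreements satisfies
$$m\le\frac{64\,C^*}{\delta^2L}\le\frac A{4\ell}.$$
By (3) and integrality, $2m\le D$.

*Repairing.* For each disagreement $(i,t)$, write the level of the gate on $[\![t-\ell+1,t]\!]$ in row $i$. If this leaves a piece of a segment shorter than $\ell$ on either side, overwrite that piece too. The row stays regular, gains at most two breakpoints, and changes in at most $3\ell$ entries. No other cut is touched. The resulting $M''$ has at most $J(M')+2m\le J(M^*)$ breakpoints and differs from $M'$ in at most $3\ell m\le A$ entries. ∎

### 3.2 An Algorithm for One Window

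Fix a window $W=[\![t_1+1,t_2]\!]$, and a gate at each of $t_1,t_2$ that is a cut. A *local calling* is a calling equal to the left gate at all positions $t\le t_1$ and to the right gate at all positions $t>t_2$. Its cost $C_W$ is the sum (1) restricted to $W$. Norms in the rest of this section are also restricted to $W$. The breakpoints of a local calling lie in $[\![t_1,t_2]\!]$, so a regular one has at most $3r$ per row. The algorithm has three ingredients.

**A coarse bias.** A bounded number of guesses suffices, whatever $I$ and $|W|$.

**Lemma 3.3.** *There is an explicit set $\mathcal F$ of $\theta^{O(\theta^6)}$ vectors such that every regular local calling $X$ satisfies $\|\bar X-f\|\le\eta\delta\sqrt\ell$ for some $f\in\mathcal F$.*

*Proof.* Split $W$ into at most $S=72r^2\theta^2$ blocks of length at most $\lceil|W|/S\rceil$. Let $\mathcal F$ consist of the vectors that are constant on blocks, with values in $\mu_1+(\eta\delta/r)[\![0,r\theta]\!]$.

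The vector $\bar X$ has values in $[\mu_1,\mu_P]$ and total variation at most $3r\Delta$. Replace it on each block by its first value. The squared error is zero if $|W|\le S$, and otherwise it is at most
$$(2|W|/S)\cdot\Delta\cdot3r\Delta\le\eta^2\delta^2\ell/4.$$
Rounding the values causes a squared error of at most $|W|(\eta\delta/r)^2\le\eta^2\delta^2\ell/4$. The triangle inequality concludes. ∎

**Segmentation for a fixed bias.** Given $\tilde b$ and $k$, we minimize $\|Y-X-\tilde b\|^2$ over regular local callings with $J(X)\le k$.

For row $i$, let $c_t(p)=(Y_i(t)-\tilde b(t)-\mu_p)^2$ on $W$. Add $\ell$ positions on each side that has a gate, with cost $0$ for the level of the gate and $+\infty$ for the others. Let $\Phi_j(t,p)$ be the least cost of a regular prefix that ends at $t$ with level $\mu_p$ and has $j$ breakpoints, or $+\infty$ if there is none. The values $\Phi_0$ are given by cumulative sums. For $j\ge1$, the recursion of [13] with a minimum length reads
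$$\Phi_j(t,p)=\min\Big\{\Phi_j(t-1,p)+c_t(p),\ \min_{q\ne p}\Phi_{j-1}(t-\ell,q)+\sum_{t-\ell<t'\le t}c_{t'}(p)\Big\}.$$
It gives the best row for each $j\le3r$ in time $O(rP^2|W|)$.

Choosing one $j$ per row, with sum at most $k$, is a multiple-choice knapsack problem. By [11, Theorem 1], such a problem with $m$ items and integer weights in $[\![0,w]\!]$ is solved exactly in time $O(m+w^4)$. Here this is $O(rI+r^4)$.

**Moving the breakpoints.** A *shift* of a regular local calling $\widehat X$ is a local calling obtained by moving each breakpoint by less than $\ell/2$, keeping the sequence of levels of each row.

To optimize over shifts quickly we sparsify (1). Draw a multiset $G$ of $O(\eta^{-2}I\log I)$ uniform pairs of distinct rows, or take all pairs if they are fewer, and put $w_G=(I-1)/(2|G|)$. By [14, Theorem 1] applied to the complete graph, with probability at least $1/2$,
$$(1-\eta)\sum_i(x_i-\bar x)^2\le w_G\sum_{\{i,j\}\in G}(x_i-x_j)^2\le(1+\eta)\sum_i(x_i-\bar x)^2\quad\text{for all }x\in\mathbb R^I. \tag{4}$$
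Define $C^G$ and $C_W^G$ by replacing $\frac1I\sum_{i<j}$ in (1) with $w_G\sum_{\{i,j\}\in G}$.

Let $h$ be the largest integer below $\ell/2$. Moving a breakpoint $\tau$ affects only the entries in $[\![\tau-h+1,\tau+h]\!]\cap W$, and within a row these zones are disjoint. If the breakpoint separates the levels $a<c$, write each entry of its zone as $a+(c-a)x$ with $x$ binary. Shifts correspond exactly to assignments that are nondecreasing on the zones of upward breakpoints and nonincreasing on the others. As in Theorem 2.2, products of distinct variables have nonpositive coefficients in $C^G_W$. Lemma 2.1 therefore minimizes $C^G_W$ over all shifts, using $O(|W|(I+|G|))$ arcs.

**Algorithm 1.** Joint segmentation of one window

> **Input**: a window $W$, its gates, $\ell$, $G$, an integer $k$
> **Output**: a local calling with at most $k$ breakpoints, or failure if no regular one exists
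> **for** $f\in\mathcal F$ **do**
> &emsp; $\tilde b=\bar Y-f$
> &emsp; $\widehat X=\operatorname{argmin}\|Y-X-\tilde b\|^2$ over regular local callings $X$ with $J(X)\le k$
> &emsp; $X_f=\operatorname{argmin}C^G_W$ over the shifts of $\widehat X$
> **end for**
> **return** the $X_f$ of least cost $C_W$

The running time is $\theta^{O(\theta^6)}I|W|N^{o(1)}$.

### 3.3 A Bound on the Cost within a Window

The grid error of Lemma 3.3, summed over all rows, can far exceed the optimal cost. We show that it is paid only on rows where $\widehat X$ is far from the target, and that the residuals of those rows are large enough to absorb it.

**Lemma 3.4.** *If two regular rows differ at $d<\ell/2$ positions, they have the same sequence of levels, and corresponding breakpoints are at distance at most $d$.*

*Proof.* Call the rows $u$ and $v$, and let $u$ pass from $a$ to $c$ at $\tau$. Then $u=a$ on $[\![\tau-d,\tau]\!]$ and $u=c$ on $[\![\tau+1,\tau+d+1]\!]$. Each interval contains a position where $v=u$. Since $2d<\ell$, the row $v$ has at most one breakpoint in $[\![\tau-d,\tau+d]\!]$. It therefore has exactly one, from $a$ to $c$. Exchanging $u$ and $v$ shows that this is a bijection between breakpoints, and it preserves their order. If there are no breakpoints, the rows are equal because $d<n$. ∎

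**Theorem 3.5.** *Assume (4), and put $\alpha=(1+8\eta)^2(1+\eta)/(1-\eta)$. For every regular local calling $X$ with $J(X)\le k$, the output of Algorithm 1 has cost at most $\alpha\,C_W(X)$.*

*Proof.* Let $b=\bar Y-\bar X$. By Lemma 3.3, some iteration has $\|b-\tilde b\|\le\eta\delta\sqrt\ell$. In that iteration, let $B$ be the set of rows where $X$ and $\widehat X$ differ at $\ell/2$ positions or more. Write $\|\cdot\|_B$ for the norm on these rows, and put
$$\rho=\|Y-X-b\|_B,\qquad\beta=\sqrt{|B|}\,\|b-\tilde b\|.$$

Outside $B$, corresponding rows of $X$ and $\widehat X$ have equally many breakpoints, by Lemma 3.4. Hence the regular local calling equal to $X$ on $B$ and to $\widehat X$ elsewhere has $J(X)\le k$ breakpoints. The optimality of $\widehat X$ gives
$$\|Y-\widehat X-\tilde b\|_B\le\|Y-X-\tilde b\|_B\le\rho+\beta. \tag{5}$$
Thus $\|X-\widehat X\|_B\le2(\rho+\beta)$. On the other hand, $\|X-\widehat X\|_B^2\ge|B|\,\delta^2\ell/2$ by the definition of $B$. It follows that
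$$\beta\le\eta\delta\sqrt{|B|\ell}\le3\eta(\rho+\beta),$$
so $\beta\le4\eta\rho$. Using (5) again,
$$\|Y-\widehat X-b\|_B\le\rho+2\beta\le(1+8\eta)\rho.$$

Now let $H$ be equal to $\widehat X$ on $B$ and to $X$ elsewhere. By Lemma 3.4, $H$ is a shift of $\widehat X$, and
$$C_W(H)\le\|Y-H-b\|^2\le(1+8\eta)^2C_W(X).$$
Finally, (4) gives $(1-\eta)C_W(X_f)\le C^G_W(X_f)\le C^G_W(H)\le(1+\eta)C_W(H)$. ∎

## 4 Assembly, Correctness and Running Time

### 4.1 Combining the Windows

Choose one gate at every cut and a corresponding local calling in every window. The concatenation of the windows has cost equal to the sum of the local costs. Its number of breakpoints is at most the sum of the local counts, because a row that changes level across a cut differs from the gate on at least one side. It remains to make these choices and to distribute the breakpoints.

Let $\mathcal T$ consist of $0$ and the numbers $(1+\eta)^j/I$, $j\ge0$, up to the first that exceeds $\alpha$ times an upper bound $N^{O(1)}$ on all costs. For a window, its gates and a threshold $T\in\mathcal T$, call $k$ *accepted* if Algorithm 1 returns a calling of cost at most $T$. The value $-1$ is never accepted. If $3rI$ is accepted, bisection finds an accepted $k$ such that $k-1$ is not accepted. This requires no monotonicity in $k$.

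The candidates are then merged by the usual rounding of knapsack lists [9]. Put $\zeta=\eta/\lceil\log_2(2n)\rceil$. The *cost classes* are $\{0\}$ and the intervals $[(1+\zeta)^j/I,(1+\zeta)^{j+1}/I)$, $j\ge0$.

**Algorithm 2.** Approximate joint segmentation for all $K$

> **Input**: $Y$, the levels, $\varepsilon$
> **Output**: a list of callings
> draw $G$
> **for** each power of two $\ell\le n$ **do**
> &emsp; draw the cuts and compute the gates
> &emsp; **for** each window, each choice of its gates and each $T\in\mathcal T$ **do in parallel**
> &emsp;&emsp; if $3rI$ is accepted, find $k$ by bisection and store the output of Algorithm 1
> &emsp; **end for**
> &emsp; **for** each inner node of a balanced binary tree on the windows, from the leaves up, **do**
> &emsp;&emsp; combine the candidates of its two children that share the middle gate, adding costs and counts
> &emsp;&emsp; for each choice of outer gates and each cost class, keep one candidate of least count
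> &emsp; **end for**
> &emsp; add the candidates of the root to the list
> **end for**

*Proof of Theorem 3.1.* Fix $M^*$ and take $\ell$ from Lemma 3.2. With probability at least $1/4$, both (4) and the conclusion of that lemma hold. Restricting $M''$ to a window and extending it by its gates gives a regular local calling $X$. The costs and counts of these local callings add up to $C(M'')$ and $J(M'')$.

For such an $X$, let $T$ be the least threshold that is at least $\alpha C_W(X)$. Since $C_W(X)$ is zero or at least $1/I$, we have $T\le(1+\eta)\alpha C_W(X)$. By Theorem 3.5 every $k\ge J(X)$ is accepted, so bisection returns some $k\le J(X)$. The stored candidate has at most $J(X)$ breakpoints and cost at most $T$.

At each level of the tree, discarding a candidate leaves another with the same outer gates, no larger count, and cost larger by a factor of at most $1+\zeta$. The root therefore holds a calling $M$ with $J(M)\le J(M^*)$ and
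$$C(M)\le e^{\eta}(1+\eta)\,\alpha\,(1+2\eta)^2\,C(M^*)\le e^{25\eta}C(M^*)\le(1+\varepsilon)C(M^*).$$
Repeating Algorithm 2 independently $O(\log N)$ times reduces the failure probability to $N^{-2}$. It suffices to consider one optimal $M^*$ for each $K\le N$, so a union bound gives the stated probability.

For each $\ell$ and each window, Algorithm 1 is called $O(\kappa^2\eta^{-1}\log N\log(rI))$ times, and the window lengths sum to $n$. Each node of the tree holds $O(\kappa^2\eta^{-1}\log^2N)$ candidates, stored by pointers. Only those at the root are written out. The total time is $\theta^{O(\theta^6)}N^{1+o(1)}$. ∎

### 4.2 Estimating the Levels

The algorithm of [13] also updates the levels. They can be included in the guarantee, because their differences are visible in the differences between profiles.

**Theorem 4.1.** *Let $P$, $\kappa\ge P-1$ and $0<\varepsilon\le1$ be given, but not the levels. In time $2^{(\kappa/\varepsilon)^{O(1)}}N^{1+o(1)}$ one can compute a list of callings, each on $P$ levels of ratio at most $2\kappa$. With probability at least $1-1/N$, the conclusion of Theorem 3.1 holds for every calling $M^*$ on any $P$ integer levels in $[-U,U]$ of ratio at most $\kappa$.*

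*Proof.* Draw $G$ and assume (4). Compute an optimal $k$-means clustering, with $k=P^2$, of the $n|G|$ numbers $Y_i(t)-Y_j(t)$, $\{i,j\}\in G$. For $m$ numbers this takes $O(m\log m+km)$ operations (see [6]). Let $\Gamma$ consist of the centers rounded to the nearest integers, their negatives, and $0$.

Fix $M^*$, with levels $\mu_p$, and put $R=C^G(M^*)/w_G$. The differences $M^*_i(t)-M^*_j(t)$ take at most $P^2$ values, so the clustering has cost at most $R$. For $p<q$, let $n_{pq}$ count the terms of $C^G(M^*)$ whose two entries are called $\mu_p$ and $\mu_q$, in either order.

If $n_{pq}>0$, averaging gives one such term whose squared residual and squared distance to its center sum to at most $2R/n_{pq}$. So $\mu_q-\mu_p$ is within $2\sqrt{R/n_{pq}}$ of a center or of its negative. Rounding at most doubles the distance to an integer. Hence $\mu_q-\mu_p=\gamma+x$, with $\gamma\in\Gamma$ and an integer $x$ satisfying
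$$|x|\le\rho_{pq}:=\min\big\{\Delta,\,4\sqrt{R/n_{pq}}\big\},$$
where $\rho_{pq}=\Delta$ if $n_{pq}=0$.

Put $\nu=\eta/(4P^2\kappa)$. Keeping only the $1+\lceil\log_2(1/\nu)\rceil$ leading binary digits of $x$ changes it by at most $\nu|x|$. Thus an explicit set $\Lambda$ of $O(P^2\nu^{-1}\log N)$ integers, independent of $M^*$, approximates every $\mu_q-\mu_p$ within $\nu\rho_{pq}$.

Enumerate all spanning trees on $[\![1,P]\!]$ and all assignments of differences from $\Lambda$ to their edges. Each determines levels $\tilde\mu$ with $\tilde\mu_1=0$. This normalization loses nothing, since the bias absorbs a common translation. In a minimum spanning tree for the weights $\rho_{pq}$, every edge on the path from $p$ to $q$ has weight at most $\rho_{pq}$. Some candidate therefore satisfies
$$|(\tilde\mu_q-\tilde\mu_p)-(\mu_q-\mu_p)|\le P\nu\rho_{pq}\quad\text{for all }p<q.$$
These errors are at most $\eta\delta$, so the candidate is increasing and has ratio at most $2\kappa$. Substituting it in $M^*$ keeps the breakpoints and changes $\sqrt R$ by at most
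$$P\nu\Big(\sum_{p<q}n_{pq}\rho_{pq}^2\Big)^{1/2}\le4P^2\nu\sqrt R\le\eta\sqrt R.$$
By (4), the cost grows by a factor of at most $(1+\eta)^3/(1-\eta)\le1+\varepsilon/4$.

Now apply Theorem 3.1 with accuracy $\varepsilon/2$ to every increasing candidate of ratio at most $2\kappa$. The total factor is $(1+\varepsilon/4)(1+\varepsilon/2)\le1+\varepsilon$. There are $(\theta\log N)^{O(P)}\le2^{\theta^{O(1)}}N^{o(1)}$ candidates, since $P\log\log N\le P^2+(\log\log N)^2$. As before, $O(\log N)$ repetitions give the stated probability. ∎

### 4.3 Scope of the Results

The factor $\theta^{O(\theta^6)}$ is far too large for Algorithm 2 to be used as written, and we report no experiments. The minimum cut steps carry no such factor. Theorem 2.2 could supply a starting point for the algorithm of [13], and optimizing over shifts could refine its output.

Our guarantees concern equal state proportions and an unconstrained bias. They do not cover the spline and wavelet biases of [12]. We leave open whether the dependence on $\kappa$ can be replaced by a dependence on $P$ alone, and whether the constrained problem with two states can be solved exactly in polynomial time.
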